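# A regeneration theorem for time-varying linear processes and an exact spectral criterion for stationary Gaussian sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series regenerates if there are latent random times at which its past and future become exactly independent. We construct such times, with exponentially bounded gaps, for possibly noncausal multivariate linear processes with smoothly time-varying, geometrically decaying coefficients. The construction needs a large sample size, a nonsingular transfer function, and innovations with a moment of some positive order and a mildly regular density. For real stationary Gaussian sequences we obtain a complete answer. Such a sequence is regenerative if and only if it has a spectral density that is bounded away from zero and whose errors of best $L^1$-approximation *from below* by trigonometric polynomials are summable. We also determine all such sequences that are functions of a Harris recurrent Markov chain. The criterion is sensitive to signs: two absolutely regular Gaussian sequences can have autocovariances of the same modulus although only one is regenerative.

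*2020 Mathematical Subject Class:* 60G10, 60G15, 60K05, 62M10

*Short title:* Regeneration of linear processes

## 1 Introduction

Much of the limit theory for time series, and most resampling methods, compare the data with a sequence of independent blocks. The comparison is usually approximate, and controlling its error requires further assumptions. For Markov chains it can be made exact by the splitting technique of Athreya and Ney (1978) and Nummelin (1978). This is the basis of the regenerative block bootstrap of Bertail and Clémençon (2006) and of the optimal strong approximation of Merlevède and Rio (2015).

Linear processes of infinite order, including the locally stationary ones of Dahlhaus (1997), have no evident structure of this kind. In their functional central limit theorem for time-varying linear processes, Beering and Leucht (2022) obtain independent blocks by truncating the moving average, and they control the error through Lipschitz test functions. They also point out that noncausal models lie outside the framework of Dahlhaus, Richter and Wu (2019) and Phandoidaen and Richter (2022). Mixing conditions, as used by Palm and Nagler (2025), again give only approximate independence. This raises the question of when a linear process *is* a concatenation of independent blocks.

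Outside the Markov setting, Lalley (1986), Berbee (1987) and Comets, Fernández and Ferrari (2002) constructed regenerations for discrete-valued processes whose conditional laws depend on the remote past in a uniformly weak way. Noncausal autoregressions of finite order are Markovian, see Gouriéroux and Jasiak (2022). In the opposite direction, Berbee and Bradley (1984) found a countably-valued process with very strong mixing properties that is not a function of any Harris chain. For Gaussian sequences, spectral characterizations are known for strong mixing (Helson and Sarason, 1967), for absolute regularity (Ibragimov and Solev, see Ibragimov and Rozanov, 1978), and for summable canonical correlations (Peller and Khrushchev, 1982). We are not aware of a corresponding result for regeneration or for Harris representability.

The present paper has two main results. First, the processes of Beering and Leucht regenerate for all large sample sizes, provided the transfer function is nonsingular and the innovation density is mildly regular. In particular, they then have a causal nonlinear representation. Second, we give necessary and sufficient conditions for a real stationary Gaussian sequence to be regenerative, and for it to be a function of a Harris chain. Unlike the classical criteria, these conditions treat peaks and troughs of the spectral density differently. The exact criteria concern the univariate stationary Gaussian case only.

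Section 2 treats time-varying linear processes, and Section 3 contains the Gaussian criteria. Two examples follow in Section 4. Section 5 gives the main proofs, and the Appendix collects the auxiliary lemmas.

**Notation.** We write $|\cdot|$ for the Euclidean or $\ell^2$ norm and the associated operator norm, and $\preceq$ for the positive semidefinite order. The symbols $X_{<t}$, $X_{\ge t}$ and $X_I$ denote restrictions of a sequence. Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$, and $\|g''\|$ is the total variation norm of the distributional second derivative of a function on $\mathbb T$. The constant $C$ is generic.

## 2 A regeneration theorem for locally stationary linear processes

**Definition 2.1 (Cuts).** A *cut sequence* for $(X_t)_{t\in\mathbb Z}$ is a $\{0,1\}$-valued sequence $(\chi_t)$ on an extension of the probability space such that:

(i) almost surely, $\chi_t=1$ for infinitely many positive and infinitely many negative $t$;

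(ii) for each $t$ we have $P(\chi_t=1)>0$, and given $\chi_t=1$ the sequences $(X_s,\chi_s)_{s<t}$ and $(X_s,\chi_s)_{s\ge t}$ are independent.

A stationary sequence $X$ is *regenerative* if it has a cut sequence for which $(X,\chi)$ is stationary.

In the stationary case, given $\chi_0=1$, the blocks between successive cuts are i.i.d. with mean length $1/P(\chi_0=1)$. In general, the law of a block depends on its starting time but on nothing else in the past.

Consider the $d$-variate array
$$X_{t,T}=\mu(t/T)+\sum_{j\in\mathbb Z}A_{t,T}(j)\,\varepsilon_{t-j},\qquad 1\le t\le T,$$
with deterministic $\mu$, and its companion processes $\widetilde X_t(u)=\mu(u)+\sum_jA(u,j)\varepsilon_{t-j}$. We extend each row by $\widetilde X_t(0)$ for $t\le0$ and by $\widetilde X_t(1)$ for $t>T$.

**Assumption 1 (Coefficients).**

(i) There are $K<\infty$ and $\vartheta\in(0,1)$ such that, for all arguments,
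$$|A(u,j)|\le K\vartheta^{|j|},\qquad |A(u,j)-A(v,j)|\le K|u-v|\vartheta^{|j|},\qquad |A_{t,T}(j)-A(t/T,j)|\le \frac KT\vartheta^{|j|}.$$

(ii) $\det\sum_jA(u,j)z^j\ne0$ for $|z|=1$ and $u\in[0,1]$.

**Assumption 2 (Innovations).** The $\varepsilon_t$ are i.i.d. with a Lebesgue density $\phi$. Put $\phi_h(x)=\inf_{|y|<h}\phi(x+y)$. For some $\kappa\in(0,1]$,
$$E|\varepsilon_0|^\kappa<\infty\qquad\text{and}\qquad\int(\phi-\phi_h)\le Kh^\kappa\quad\text{for all }h>0 .$$

**Remark 2.2.** Assumption 1(i) is the geometric setting of Beering and Leucht (2022). Nonsingularity and the density condition are additional. For $d=1$, the density condition holds whenever $\phi$ has bounded variation. This covers the normal, Student, stable, uniform and exponential laws.

**Theorem 2.3 (Regeneration).** *Under Assumptions 1 and 2 there are $T_0,C<\infty$, $c>0$ and $\rho<1$ such that every extended row with $T\ge T_0$ has a cut sequence satisfying*
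$$P(\chi_t=1)\ge c,\qquad P(\chi_{t+1}=\dots=\chi_{t+n}=0)\le C\rho^n\qquad(t\in\mathbb Z,\ n\ge1).$$
*Every companion process is regenerative, with the same bounds.*

**Corollary 2.4.** *Let Assumptions 1 and 2 hold.*

(i) *For $T\ge T_0$, the row $(X_{t,T})_t$ has the same law as $(G_{t,T}(\xi_t,\xi_{t-1},\dots))_t$, where the $\xi_t$ are i.i.d. uniform and the $G_{t,T}$ are measurable. Replacing any fixed set of the variables $\xi_s$, $s\le t-k$, by independent copies changes the value of $G_{t,T}$ with probability at most $C\rho^k$. Here $C<\infty$ and $\rho<1$ do not depend on $t,k,T$.*

(ii) *For $u\in[0,1]$ and any bounded measurable real function $g$, there are $\sigma\ge0$ and, on a suitable probability space, a Brownian motion $W$ such that*
$$\sum_{t=1}^n\big(g(\widetilde X_t(u))-Eg(\widetilde X_0(u))\big)=\sigma W_n+O(\log n)\quad\text{a.s.}$$

Part (i) turns a noncausal array into a causal Bernoulli shift. We make no claim about the smoothness of $G_{t,T}$ in rescaled time. The cuts depend on the unknown model and on auxiliary randomization, so they are not observable.

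## 3 An exact criterion for stationary Gaussian sequences

Throughout this section, $X$ is a real centred stationary Gaussian sequence with autocovariances $\gamma_h$ and $\gamma_0>0$. A spectral density, if it exists, is normalized by $\gamma_h=\int_{\mathbb T}e^{2\pi ih\omega}f(\omega)\,d\omega$. Define
$$e_n(f)=\inf\Big\{\int_{\mathbb T}(f-p):\ p\text{ is a real trigonometric polynomial of degree}\le n,\ p\le f\text{ a.e.}\Big\}.$$
Let $B$ be the sixfold convolution of $\mathbf 1_{[-1/2,1/2]}$, that is, the quintic B-spline supported on $[-3,3]$. A *bump* is a function on $\mathbb T$ of the form $B(N(\omega-\omega_0))$, $|\omega-\omega_0|\le1/2$, with $N\ge8$.

**Theorem 3.1 (Regenerative Gaussian sequences).** *The following are equivalent.*

(i) *$X$ is regenerative.*

(ii) *$X$ has a spectral density $f$ with*
$$\operatorname{ess\,inf}f>0\qquad\text{and}\qquad\sum_{n\ge1}e_n(f)<\infty. \tag{3.1}$$

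(iii) *$X$ has a spectral density $c_0+\sum_{j\ge1}c_jB_j$, where the $B_j$ are bumps, $c_0>0$, $c_j\ge0$ and $\sum_jc_j<\infty$.*

Call $X$ a *function of a Harris chain* if it has the law of $(g(\zeta_t))_t$, where $g$ is measurable and $\zeta$ is a stationary Harris recurrent Markov chain on a standard Borel space.

**Theorem 3.2 (Harris representation).** *$X$ is a function of a Harris chain if and only if it has a spectral density*
$$f(\omega)=|P(e^{-2\pi i\omega})|^2f_0(\omega),$$
*where $P$ is a real polynomial with all its zeros on the unit circle and $f_0$ satisfies* (3.1).

**Remark 3.3.**

(i) The proof of Lemma A.4 shows that (3.1) forces $f$ to be continuous, and that the approximating polynomials can be taken to converge uniformly to $f$. They are therefore eventually positive. Thus, for $f$ bounded away from zero, the summability condition has a probabilistic meaning. For each $n$, $X$ is in law the sum of an $n$-dependent stationary Gaussian sequence and an independent remainder, and the variances of the remainders are summable.

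(ii) Dropping the constraint $p\le f$ gives the Besov space $B^1_1$, which appears in the criterion of Peller and Khrushchev (1982). With the constraint, the class is a cone and not a linear space, as the next result shows.

**Corollary 3.4 (The effect of the sign).** *Suppose that $X$ has a spectral density bounded away from zero and that $(|\gamma_h|)_{h\ge1}$ is convex.*

(i) *If $\gamma_h\ge0$ for all $h\ge1$, then $X$ is regenerative if and only if $\sum_h\gamma_h<\infty$.*

(ii) *If $\gamma_h\le0$ for all $h\ge1$, then $X$ is regenerative if and only if $\sum_{h\ge1}|\gamma_h|\log h<\infty$.*

*In both cases, the same condition is necessary and sufficient for $X$ to be a function of a Harris chain.*

## 4 Examples

**Example 4.1.** Let $a(u)=0.9\sin(2\pi u)$, and let $X_{t,T}$ be the forward-looking solution of
$$X_{t,T}=a(t/T)X_{t+1,T}+\varepsilon_t$$
with symmetric $1.5$-stable innovations. This is a noncausal analogue of a model simulated by Beering and Leucht (2022). Assumptions 1 and 2 hold, so for large $T$ the array regenerates and has a causal representation.

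Some condition on the innovation law is needed. For $a\equiv1/2$ and fair $\{0,1\}$-valued innovations, $X_{-1}$ determines $X_0$. Given a cut at $0$, the variable $X_0$ would be independent of itself. This is impossible because its law has no atoms.

**Example 4.2.** Let $X^+$ and $X^-$ be Gaussian with
$$\gamma^\pm_h=\pm\frac1{h\log^2(h+1)},\qquad h\ge1,$$
and common variance $\gamma_0>2\sum_{h\ge1}\gamma_h^+$. Both spectral densities are continuous and positive. Since $\sum_hh(\gamma_h^+)^2<\infty$, they and their logarithms belong to the Sobolev space $H^{1/2}$. Both sequences are therefore absolutely regular by the Ibragimov–Solev criterion. By Corollary 3.4, $X^+$ is regenerative, whereas $X^-$ is not a function of any Harris chain.

## 5 Proofs of the main results

### Proof of Theorem 2.3

Adding a deterministic sequence does not affect cuts. By Lemma A.1, we may thus assume that $X=\mathsf A\varepsilon$, where the doubly infinite block matrix $\mathsf A$ has an inverse $\mathsf B$ and
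$$|\mathsf A_{s,j}|,\ |\mathsf B_{s,j}|\le L\theta^{|s-j|}. \tag{5.1}$$
All constants below depend only on $L$, $\theta$ and $\phi$. Fix $\lambda>1$ with $\theta\lambda^2<1$, and call a sequence *tempered* if $|x_s|=O(\lambda^{|s|})$. The maps $\mathsf A$ and $\mathsf B$ are mutually inverse on tempered sequences, and $\varepsilon$ is almost surely tempered. After translating the innovations, Assumption 2 gives $\phi_{h_0}(0)>0$ for some $h_0>0$.

Adjoin variables $U_t$ so that the pairs $(\varepsilon_t,U_t)$ are i.i.d. uniform on $S=\{(e,u):0<u<\phi(e)\}$. Put $Z_t=(X_t,U_t)$. The law $\mathbb P$ of $Z$ is carried by
$$\Omega=\{(x,u):\ x\text{ is tempered and }((\mathsf Bx)_s,u_s)\in S\text{ for all }s\}.$$

*Step 1: Definition of the cuts.* Let $D_t(s)=s-t$ for $s\ge t$, and $D_t(s)=t-1-s$ for $s<t$. For a small $\eta>0$, set
$$m_{s,k}(x)=\sum_{|j-s|\le k}\mathsf B_{s,j}x_j,\qquad r_k=2L\eta\sum_{|i|>k}(\theta\lambda^2)^{|i|}.$$
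Call the site $s$ *$k$-good* if
$$|x_s|\le\eta\lambda^k\qquad\text{and}\qquad0<u_s<\phi_{r_k}(m_{s,k}(x)).$$
Let $E_t$ be the set of configurations in which every $s$ is $D_t(s)$-good, and put $\chi_t=\mathbf 1_{E_t}(Z)$. The window of radius $D_t(s)$ around $s$ does not cross the gap between $t-1$ and $t$. Hence $E_t$ is a product of a set of pasts and a set of futures.

On $E_t$ we have $|x_j|\le\eta\lambda^{2|j-s|}$ whenever $|j-s|>D_t(s)$. Consequently,
$$|m_{s,k'}(x)-m_{s,k}(x)|\le\tfrac12(r_k-r_{k'}),\qquad D_t(s)\le k\le k'\le\infty. \tag{5.2}$$
The balls in the definition of goodness are therefore nested. It follows that $E_t\subset\Omega$, and that on $E_t$ each site $s$ is $k$-good for every $k\ge D_t(s)$.

Let $t'<t$. To decide on $E_t$ whether $E_{t'}$ occurs, only sites with $D_{t'}(s)<D_t(s)$ need to be checked. Their windows lie in $(-\infty,t)$. Hence, on $\{\chi_t=1\}$, the sequence $\chi_{<t}$ is a function of $Z_{<t}$. Likewise, $\chi_{\ge t}$ is a function of $Z_{\ge t}$.

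*Step 2: Frequency of the cuts.* Put $\eta'=\eta/(L\sum_{i\in\mathbb Z}(\theta\lambda)^{|i|})$ and
$$R_s=\min\{k\ge0:\ |\varepsilon_s|\le\eta'\lambda^k,\ U_s<\phi_{2r_k}(\varepsilon_s)\}.$$
Both conditions persist as $k$ increases. The $R_s$ are i.i.d., and Assumption 2 gives $P(R_s>k)\le C(\lambda^{-\kappa k}+r_k^\kappa)$. Choose $\eta$ so small that $\eta'+2r_0<h_0$. Then $P(R_s=0)>0$.

Suppose that $R_s\le D_t(s)$ for all $s$. By (5.1), $|X_s|\le\eta\lambda^{D_t(s)}$ for all $s$, which is all that was needed for (5.2). With $k=D_t(s)$, we get $|\varepsilon_s-m_{s,k}(X)|\le r_k/2$, and hence
$$U_s<\phi_{2r_k}(\varepsilon_s)\le\phi_{r_k}(m_{s,k}(X)).$$
Thus $\chi_t=1$. Lemma A.2 now gives both bounds of the theorem, and with them Definition 2.1(i).

*Step 3: Independence.* By Step 1, it remains to show that $Z_{<t}$ and $Z_{\ge t}$ are independent given $Z\in E_t$. Take $t=0$ and write $E=E_0$. Let $I=[-n,-1]$, let $v$ range over sequences supported in $I$, and put
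$$V(z)=\int\mathbf 1_E(z+v)\,dv.$$
This volume depends only on $z_{I^c}$. It is finite because each $\phi_r$ is bounded.

We first show that $N=\{z\in E:V(z)=0\}$ is a null set. For $z\in E$, all sufficiently small $v$ satisfy $z+v\in\Omega$. Indeed, (5.2) leaves a margin $r_{D_0(s)}/2$ at site $s$, whereas $v$ changes $(\mathsf Bx)_s$ by $O(|v|\theta^{|s|})$. On the other hand, Lemma A.3(i) yields
$$\int_N\int\mathbf 1_\Omega(z+v)\,dv\,\mathbb P(dz)=\iint\mathbf 1_N(z+v)\,dv\,\mathbb P(dz)=0.$$
Hence $\mathbb P(N)=0$.

A second application of Lemma A.3(i) shows that, for bounded measurable $\psi$,
$$\int_E\psi\,d\mathbb P=\int_E\frac1{V(z)}\int\psi(z+v)\mathbf 1_E(z+v)\,dv\,\mathbb P(dz).$$
So, given $E$ and $Z_{I^c}$, the vector $Z_I$ is uniform on the corresponding section of $E$. As $E$ is a product, this section depends only on $Z_{<-n}$. Under $\mathbb P(\cdot\mid E)$, the sequences $Z_{<0}$ and $Z_{\ge0}$ are therefore conditionally independent given $Z_{<-n}$. Let $n\to\infty$. Reverse martingale convergence and Lemma A.3(ii) give their independence.

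For a companion process the construction commutes with the shift, so $(X,\chi)$ is stationary. ∎

### Proof of Corollary 2.4

(i) We use coupling from the past (Propp and Wilson, 1996). From $\xi_t$ generate a finite word $w_t$ whose law is that of the block starting at $t$, given $\chi_t=1$. Define $X^{[s]}$ by writing down $w_s$ from time $s$ on, then the word indexed by the first unfilled time, and so on. Together with its block starts, $X^{[s]}$ has the law of $(X,\chi)_{\ge s}$ given $\chi_s=1$. Also, $X^{[s]}_t$ depends only on $\xi_s,\dots,\xi_t$.

The paths started at $s-1$ and $s$ use distinct variables $\xi_j$ until their first common block start, and they agree afterwards. Thus $P(X_t^{[s-1]}\ne X_t^{[s]})$ is at most $c^{-2}$ times the probability that two independent copies of $\chi$ have no common cut in $[s,t]$. Lemma A.2, applied to the maximum of two independent copies of $(R_j)$, bounds this by $C\rho^{t-s}$.

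Hence $X_t^{[s]}$ is almost surely eventually constant as $s\to-\infty$. Call the limit $G_{t,T}$. Then $P(G_{t,T}\ne X_t^{[s]})\le C\rho^{t-s}$, which gives the replacement bound. To identify the law on a fixed finite window, condition $X$ on its first cut $s'\ge s$. From $s'$ on it has the law of $X^{[s']}$, and $P(s'>s/2)\to0$ as $s\to-\infty$.

(ii) Theorem 1 of Bashtova and Shashkin (2020) gives a Brownian approximation with error $O(\log n)$ for a process whose increments split into i.i.d. cycles, provided the cycle length and the maximal fluctuation within a cycle have an exponential moment. By Theorem 2.3 and the boundedness of $g$, this applies from the first cut on. The initial delay contributes $O(1)$, and the ergodic theorem identifies the drift. ∎

### Proof of Theorems 3.1 and 3.2

The equivalence of (ii) and (iii) in Theorem 3.1 is contained in Lemma A.4.

**Sufficiency.** Assume (3.1). Then $f$ is continuous and positive. The inverse $Q$ of the covariance operator on $\ell^2$ satisfies $\langle x,Qx\rangle=\int|\hat x|^2/f$.

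*Step 1: A sum of squares.* By Lemma A.4,
$$-1/f=-M+\sum_jc_jB(N_j(\cdot-\omega_j)),\qquad c_j>0,\quad\sum_jc_j<\infty,$$
where the $N_j$ are powers of two. The function $\sqrt B$ is of class $C^2$, since $B$ is $C^4$, is positive on $(-3,3)$, and is a multiple of $(3-|x|)^5$ near the endpoints. By Parseval's identity, the Fourier coefficients $v(t)$ of the square root of the $j$th summand satisfy
$$\sum_t(1+|t|/N_j)^4|v(t)|^2\le Cc_j/N_j.$$
Separate real and imaginary parts, rescale and relabel. We obtain real sequences $v_j$ and numbers $b_j>0$ such that, for every finitely supported real $x$,
$$-\tfrac12\langle x,Qx\rangle=-\tfrac M2|x|^2+\sum_j\sum_{s\in\mathbb Z}\langle v_j,x_{s+\cdot}\rangle^2,$$
where $\sum_t(1+|t|/N_j)^4v_j(t)^2\le b_j^2$ and $\sum_jN_jb_j^2<\infty$.

*Step 2: Localization.* Let $\mathcal G$ be the class of centred Gaussian sequences whose covariance operators have norm at most $\|f\|_\infty$. Apply Lemma A.5 to each $v_j$ and take all shifts. This gives a countable shift-invariant family of continuous functions $\Phi_\alpha\ge0$, each depending only on the coordinates in a finite interval $I_\alpha$, and a constant $\beta<\infty$. For finitely supported $x$,
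$$-\tfrac12\langle x,Qx\rangle=\sum_\alpha\Phi_\alpha(x)-\sum_t\big(\tfrac M2x_t^2+\beta|x_t|\big). \tag{5.3}$$
Since exactly $|I|$ shifts of an interval $I$ contain $0$, we also have
$$\sum_{\alpha:\,0\in I_\alpha}\ \sup_{Y\in\mathcal G}E\Phi_\alpha(Y)\le C\sum_jN_jb_j^2<\infty. \tag{5.4}$$

*Step 3: Factorization.* Let $W$ be the sum of those $\Phi_\alpha$ for which $I_\alpha\supset\{-1,0\}$. Let $X^n$ be supported on $[-n,n]$ with density proportional to $\exp(-\frac12\langle x,Qx\rangle)$. By (5.3), the law of $X^n$ weighted by $e^{-W}$ is a product of a measure on the past and a measure on the future.

We have $X^n\in\mathcal G$. The $t$th column of its covariance matrix is the $Q$-orthogonal projection of the $t$th column of $Q^{-1}$ onto the sequences supported in $[-n,n]$. Hence the finite-dimensional distributions of $X^n$ converge to those of $X$. By (5.4), the finite partial sums of $W$ approximate $W$ in $L^1$, uniformly over $\mathcal G$. The weighted laws therefore converge as well. Thus the law of $X$ weighted by $e^{-W}$ is a product measure. It is nonzero because $W(X)<\infty$ almost surely.

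*Step 4: The cuts.* We use the random-cluster device of Edwards and Sokal (1988). Given $X$, declare the indices $\alpha$ open independently, with probabilities $1-e^{-\Phi_\alpha(X)}$. Put $\chi_t=1$ if no open $\alpha$ has $I_\alpha\supset\{t-1,t\}$. The pair $(X,\chi)$ is stationary and ergodic, and
$$P(\chi_0=1\mid X)=e^{-W(X)}.$$
By Step 3, $X_{<0}$ and $X_{\ge0}$ are independent given $\chi_0=1$. Every remaining interval $I_\alpha$ lies on one side of the cut, and its state is generated from the values of $X$ on that side. These states determine all other cuts on that side. Hence $X$ is regenerative.

Finally, for a regenerative sequence let $\zeta_t$ be the part of the current block from time $t$ to its end. This is a stationary Markov chain in which the words of length one form an atom reached from every state. Both $\zeta_t$ and $(\zeta_{t-k},\dots,\zeta_t)$ are thus Harris recurrent. Every finite moving average of a regenerative sequence is therefore a function of a Harris chain. This proves sufficiency in both theorems.

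**Necessity.** A cut sequence *with lag* $m\ge0$ is defined as in Definition 2.1, except that only $(X_{<t-m},\chi_{<t})$ has to be independent of $(X,\chi)_{\ge t}$ given $\chi_t=1$. The splitting construction provides every stationary Harris chain, and hence every function of it, with a jointly stationary cut sequence of some lag. See Thorisson (2000, Chapter 10).

Assume that $X$ has such a sequence. We show that $f=|P|^2f_0$ as in Theorem 3.2, with $P$ constant if $m=0$. Write $c=P(\chi_0=1)$.

*Step 5: Reduction to a continuous positive density.* Let $H_{<t}$ and $H_{\ge t}$ be the closed linear spans of $X_{<t}$ and $X_{\ge t}$. A variable in $H_{<-m}\cap H_{\ge0}$ is independent of itself given $\chi_0=1$. Its Gaussian law then has an atom, so the variable is zero:
$$H_{<-m}\cap H_{\ge0}=\{0\}. \tag{5.5}$$
The linear remote past and remote future of a scalar stationary sequence coincide. So (5.5) shows that $X$ is purely nondeterministic.

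Take orthonormal systems $U_1,\dots,U_k$ in $H_{<-m}$ and $V_1,\dots,V_k$ in $H_{\ge0}$. Their joint covariance matrix is nonsingular by (5.5) and has norm at most $2$. Their joint law dominates $c$ times a product probability measure. Lemma A.6 gives a matrix $R\succeq0$ with off-diagonal block $(EU_iV_j)$ and
$$2\sum_i|EU_iV_i|\le\operatorname{tr}R\le4\log(1/c).$$
The product of the projections onto $H_{<-m}$ and $H_{\ge0}$ is thus of trace class. Replacing $H_{<-m}$ by $H_{<0}$ changes it by an operator of finite rank.

Peller and Khrushchev (1982) proved that a purely nondeterministic sequence has this trace class property exactly when $f=|P|^2e^{\varphi}$. Here $P$ is a polynomial with all its zeros on the unit circle, and $\varphi$ is a real function in $B^1_1\subset C(\mathbb T)$. See also Peller (2003, Chapter 8). Since $f$ is even, $P$ can be taken real.

Write $X$ as the moving average, with polynomial $P$, of a sequence $X^0$ with spectral density $f_0=e^\varphi$. Both $P$ and its reversal are outer functions, so
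$$H_{<t}(X)=H_{<t}(X^0),\qquad H_{\ge t}(X)=H_{\ge t-\deg P}(X^0).$$
Therefore $\chi$ is also a cut sequence with lag $m$ for $X^0$. If $m=0$, then (5.5) forces $\deg P=0$. We may now assume that $f$ is continuous and positive, and it remains to prove $\sum_ne_n(f)<\infty$.

*Step 6: A product minorant for many blocks.* Under $P^0=P(\cdot\mid\chi_0=1)$, the cuts form a renewal process whose gap $\tau$ has mean $1/c$. Let $r$ be its period and put $u_j=P^0(\chi_j=1)$. The renewal theorem of Erdős, Feller and Pollard (1949), in the form given by Wiener's lemma, states that
$$u_{rj}\to rc,\qquad\sum_j|u_{r(j+1)}-u_{rj}|<\infty.$$
For a large power of two $n\ge12(m+1)$, let $\underline u$ and $\overline u$ be the minimum and maximum of $u_j$ over the multiples of $r$ in $[n/3,n]$. Put
$$\delta_n=\log(\overline u/\underline u)-n\log P^0(\tau\le n/4).$$
The renewal theorem and the finite mean of $\tau$ imply
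$$\sum_{k\ge k_0}\delta_{2^k}<\infty. \tag{5.6}$$

Let $J_i=[in,(i+1)n)$. Let $\mathcal I=\{i_1<\dots<i_q\}\subset\{0,\dots,N-1\}$ contain no two consecutive integers. We claim that there are probability measures $\nu_l$ with
$$\operatorname{Law}(X_{J_{i_1}},\dots,X_{J_{i_q}})\ \ge\ c\,e^{-N\delta_n}\,\nu_1\otimes\dots\otimes\nu_q. \tag{5.7}$$

For $l<q$, write the cell following $J_{i_l}$ as $[a_l,a_l+n)$. Let $s_l$ be the first cut in $[a_l+m,a_l+n/3)$, and let $t_l$ be the last cut in $[a_l+2n/3,a_l+n)$. Let $G$ be the event that all these cuts exist. It occurs if the first $Nn$ gaps are at most $n/4$, so
$$P^0(G)\ge P^0(\tau\le n/4)^{Nn}.$$
Using independence at each $s_l$ and $t_l$, we obtain
$$P^0(G,\ X_{J_{i_l}}\in F_l\text{ for all }l)=\sum_{(s_l,t_l)_{l<q}}\ \prod_{l=1}^q\Pi_l(t_{l-1},s_l;F_l)\prod_{l=1}^{q-1}u_{t_l-s_l}.$$
The sums run over the multiples of $r$ in the respective intervals. The factor $\Pi_l$ is the probability, given a cut at $t_{l-1}$, of the following three requirements:

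- there is no further cut before $a_{l-1}+n$;
- $X_{J_{i_l}}\in F_l$;
- $s_l$ is the first cut from $a_l+m$ on.

Here $t_0=0$, the first requirement is omitted for $l=1$, and the last is omitted for $l=q$. The lag causes no difficulty, because $J_{i_l}$ lies before $s_l-m$.

Replace each $u_{t_l-s_l}$ by $\underline u$. The sum can only decrease, and it now factorizes into a product measure in $F_1,\dots,F_q$. Its total mass is at least $(\underline u/\overline u)^NP^0(G)\ge e^{-N\delta_n}$. Since $P\ge cP^0$, this proves (5.7).

*Step 7: From the minorant to a polynomial.* Apply Lemma A.6 to (5.7), and extend the resulting matrix by zeros. We obtain a matrix $R^{\mathcal I}\succeq0$, indexed by $[0,Nn)$, with
$$\operatorname{tr}R^{\mathcal I}\le2\|f\|_\infty\big(N\delta_n+\log(1/c)\big).$$
Its $(s,t)$ entry equals $\gamma_{s-t}$ if $s$ and $t$ lie in different selected cells. The entry vanishes if $s$ or $t$ lies in an unselected cell. Set $R^\emptyset=0$.

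Now choose $\mathcal I=\{0\le i<N:\ b_i=1,\ b_{i+1}=0\}$, where the $b_i$ are independent fair coins, and put $\overline R=16\,ER^{\mathcal I}$. Cells whose indices differ by at least two are selected independently, each with probability $1/4$. Hence $\overline R_{s,t}=\gamma_{s-t}$ for $|s-t|\ge2n$.

The diagonal averages $(Nn)^{-1}\sum_s\overline R_{s,s+h}$ form a positive definite sequence in $h$. Along a subsequence $N\to\infty$, they converge to a positive definite sequence $(\varrho_h)$ with
$$\varrho_h=\gamma_h\quad(|h|\ge2n),\qquad\varrho_0\le32\|f\|_\infty\delta_n/n.$$
Let $p$ be the trigonometric polynomial with coefficients $\gamma_h-\varrho_h$. By Herglotz's theorem, $f-p\ge0$, and $\int(f-p)=\varrho_0$. Thus
$$n\,e_{2n}(f)\le32\|f\|_\infty\delta_n.$$
Since $e_n(f)$ is nonincreasing, (5.6) gives $\sum_ne_n(f)<\infty$. ∎

### Proof of Corollary 3.4

Put $a_h=|\gamma_h|$. If (3.1) holds, then $f$ is bounded, and so are its Fejér means at zero. As the $\gamma_h$, $h\ge1$, have constant sign, this forces $\sum_ha_h<\infty$. We may therefore assume summability throughout.

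By convexity, $a_h=\sum_{N\ge2}w_N(1-h/N)_+$ for $h\ge1$, with $w_N\ge0$ and $\sum_NNw_N<\infty$. Hence
$$f=\text{const}\pm\sum_Nw_NK_N,\qquad K_N(\omega)=\frac{\sin^2\pi N\omega}{N\sin^2\pi\omega}.$$
The Fejér kernel $K_N$ is nonnegative, has integral one and has degree less than $N$. In case (i), omitting the terms with $N>n$ gives $e_n(f)\le\sum_{N>n}w_N$, which is summable.

In case (ii), for $n<N$ and $|\omega|\le1/2$,
$$\frac{K_N(\omega)}N\le\min\{1,(2n\omega)^{-2}\}\le\frac{\pi^2}n\Big(K_n(\omega)+K_n\big(\omega-\tfrac1{2n}\big)\Big).$$
So $e_n(f)\le Cn^{-1}\sum_{N>n}Nw_N$. This is summable if $\sum_Nw_NN\log N<\infty$, which is equivalent to $\sum_ha_h\log h<\infty$.

Conversely, if $p\le f$ has degree less than $n$, then
$$\int p=\frac1n\sum_{l=0}^{n-1}p(l/n)\le\frac1n\sum_{l=0}^{n-1}f(l/n)=\gamma_0-2\sum_{l\ge1}a_{ln}.$$
As $(a_h)$ is nonincreasing, $e_{n-1}(f)\ge2n^{-1}\sum_{h\ge n}a_h$. Summing over $n$ proves necessity.

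The last assertion follows from Theorem 3.2. Since $f_0$ is bounded and $f$ is bounded away from zero, $P$ must be constant. ∎

## References

Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* 245, 493–501.

Bashtova, E. and Shashkin, A. (2020). Strong Gaussian approximation for cumulative processes. arXiv:2006.09583.

Beering, C. and Leucht, A. (2022). A bootstrap functional central limit theorem for time-varying linear processes. arXiv:2209.15263.

Berbee, H. (1987). Chains with infinite connections: uniqueness and Markov representation. *Probab. Theory Related Fields* 76, 243–253.

Berbee, H. and Bradley, R. C. (1984). A limitation of Markov representation for stationary processes. *Stochastic Process. Appl.* 18, 33–45.

Bertail, P. and Clémençon, S. (2006). Regenerative block bootstrap for Markov chains. *Bernoulli* 12, 689–712.

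Comets, F., Fernández, R. and Ferrari, P. A. (2002). Processes with long memory: regenerative construction and perfect simulation. *Ann. Appl. Probab.* 12, 921–943.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.* 25, 1–37.

Dahlhaus, R., Richter, S. and Wu, W. B. (2019). Towards a general theory for nonlinear locally stationary processes. *Bernoulli* 25, 1013–1044.

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38, 2009–2012.

Erdős, P., Feller, W. and Pollard, H. (1949). A property of power series with positive coefficients. *Bull. Amer. Math. Soc.* 55, 201–204.

Ganelius, T. (1956). On one-sided approximation by trigonometrical polynomials. *Math. Scand.* 4, 247–258.

Gouriéroux, C. and Jasiak, J. (2022). Nonlinear fore(back)casting and innovation filtering for causal-noncausal VAR models. arXiv:2205.09922.

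Helson, H. and Sarason, D. (1967). Past and future. *Math. Scand.* 21, 5–16.

Ibragimov, I. A. and Rozanov, Y. A. (1978). *Gaussian Random Processes.* Springer.

Liu, J., Courtade, T. A., Cuff, P. and Verdú, S. (2018). A forward-reverse Brascamp–Lieb inequality: entropic duality and Gaussian optimality. *Entropy* 20, 418.

Merlevède, F. and Rio, E. (2015). Strong approximation for additive functionals of geometrically ergodic Markov chains. *Electron. J. Probab.* 20, no. 14.

Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 309–318.

Palm, N. and Nagler, T. (2025). Uniform central limit theorems for non-stationary processes via relative weak convergence. arXiv:2505.02197.

Peller, V. V. (2003). *Hankel Operators and Their Applications.* Springer.

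Peller, V. V. and Khrushchev, S. V. (1982). Hankel operators, best approximations, and stationary Gaussian processes. *Russian Math. Surveys* 37(1), 61–144.

Phandoidaen, N. and Richter, S. (2022). Empirical process theory for locally stationary processes. *Bernoulli* 28, 453–480.

Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9, 223–252.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 587–600.

Thorisson, H. (2000). *Coupling, Stationarity, and Regeneration.* Springer.

## A Appendix

### A.1 Auxiliary results for Section 2

**Lemma A.1 (Inversion).** *Under Assumption 1 there are $T_0,L<\infty$ and $\theta<1$ with the following property. The coefficient matrix $\mathsf A$ of each extended row with $T\ge T_0$, and of each companion process, has an inverse $\mathsf B$ satisfying* (5.1).

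*Proof.* By compactness, the inverses of the symbols $\sum_jA(u,j)z^j$ exist on a common annulus around the unit circle. There they are analytic, bounded and Lipschitz in $u$. By Cauchy's estimates, their Laurent coefficients $A^\circ(u,j)$ satisfy the first two bounds of Assumption 1(i), with another constant and some $\vartheta_1\in[\vartheta,1)$. This settles the companion processes.

Let $u_t$ be the point of $[0,1]$ closest to $t/T$, and put $\mathsf A^\circ_{t,s}=A^\circ(u_t,t-s)$. Freezing all coefficients at $u_t$ shows that the $(t,s)$ entries of $\mathsf A\mathsf A^\circ-\mathrm{Id}$ and $\mathsf A^\circ\mathsf A-\mathrm{Id}$ are bounded by
$$CT^{-1}\sum_j(1+|t-j|)\,\vartheta_1^{|t-j|+|j-s|}.$$
For $\theta\in(\vartheta_1,1)$, both matrices are thus $O(T^{-1})$ in the Banach algebra with norm $\sum_j\theta^{-|j|}\sup_t|\mathsf M_{t,t-j}|$. A Neumann series completes the proof. ∎

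**Lemma A.2 (Free points).** *Let $R_s$ be i.i.d. nonnegative integers with an exponential moment and $P(R_0=0)>0$. Call $t$ free if $R_s\le D_t(s)$ for all $s$. Then $P(t\text{ is free})>0$. The probability that $n$ given consecutive integers contain no free point is at most $C\rho^n$, for some $\rho<1$.*

*Proof.* A point is free with probability $c=\prod_{k\ge0}P(R_0\le k)^2>0$. Given that $0$ is free, the $R_s$ remain independent, and the free points on either side are determined by the $R_s$ on that side. The free points thus form a stationary ergodic renewal process, with
$$P(n\text{ is free}\mid0\text{ is free})=\prod_{s=0}^{n-1}P\big(R_0\le\min(s,n-1-s)\big).$$
This converges geometrically to $c$. By Kendall's theorem (Meyn and Tweedie, 2009, Theorem 15.1.1), geometric convergence of a renewal sequence to a positive limit implies that the gaps have an exponential moment. ∎

**Lemma A.3 (Translations).** *In the setting of the proof of Theorem 2.3, the following hold.*

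(i) *If $v$ ranges over the sequences supported in a fixed finite set, the measure $\mathbf 1_\Omega(z+v)\,dv\,\mathbb P(dz)$ is invariant under $(z,v)\mapsto(z+v,-v)$.*

(ii) *The $\sigma$-field $\bigcap_n\sigma(Z_{<-n})$ is trivial.*

*Proof.* Let $\nu$ be the law of $y=(\varepsilon_s,U_s)_s$. For any sequence $w$, translation by $w$ maps the restriction of $\nu$ to $\{y+w\in S^{\mathbb Z}\}$ onto its restriction to $\{y-w\in S^{\mathbb Z}\}$. This holds in each coordinate by translation invariance of Lebesgue measure, and hence for the product. Translating $z$ by $v=(v',v'')$ amounts to translating $y$ by $(\mathsf Bv',v'')$. Integration over $v$ gives (i).

If $w$ has no $u$-component, Assumption 2 shows that the two restrictions have mass at least $1-C\sum_s|w_s|^\kappa$. The law of $y+w$ is then within $C\sum_s|w_s|^\kappa$ of $\nu$ in total variation.

For (ii), let $\psi(y)$ be the indicator of a tail event of $Z$. It is unaffected by changing finitely many coordinates of $Z$. For finitely supported $w=(w',w'')$, put
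$$w^n=\big(\mathsf B\,\mathbf 1_{[-n,n]^c}\mathsf Aw',\,0\big).$$
Then $\psi(y+w)=\psi(y+w^n)$, and $\sum_s|w_s^n|^\kappa\to0$ by (5.1). Thus $y+w^n$ converges to $y$ coordinatewise, and its law converges to $\nu$ in total variation. Approximating $\psi$ in $L^1(\nu)$ by bounded continuous cylinder functions, we get $\psi(y+w^n)\to\psi(y)$ in probability.

Hence $\psi(y+w)=\psi(y)$ almost surely, for each finitely supported $w$. By Fubini's theorem, resampling finitely many coordinates of $y$ leaves $\psi$ almost surely unchanged. Kolmogorov's zero-one law now applies. ∎

### A.2 Auxiliary results for Section 3

**Lemma A.4 (Decomposition into bumps).** *A function $f$ satisfies* (3.1) *if and only if it has the form in Theorem 3.1(iii). In that case $-1/f$ is a constant plus a combination of bumps with nonnegative summable coefficients, whose scales $N_j$ are powers of two.*

*Proof.* Ganelius (1956) proved that $e_n(g)\le Cn^{-2}\|g''\|$. For a bump of scale $N$, this bound and the choice $p=0$ give $e_n\le\min(N^{-1},CNn^{-2})$. The sum over $n$ is bounded uniformly in $N$. By subadditivity of $e_n$, a function of the form (iii) satisfies (3.1). For the converse, assume (3.1) with $f\ge c>0$.

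*Step 1: Nonnegative increments.* Choose $p_k\le f$ of degree at most $2^k$ such that $\sum_k2^k\|f-p_k\|_1<\infty$. Put $d_0=p_0$ and $d_k=p_k-p_{k-1}$, so that $\sum_k2^k\|d_k\|_1<\infty$. Since $\|d_k\|_\infty\le(2^{k+1}+1)\|d_k\|_1$, the $p_k$ converge uniformly, and $f$ can be taken continuous.

The functions $F_k=\max(c,p_0,\dots,p_k)$ increase to $f$. Each function in this maximum has second derivative at least $-\sum_{i\le k}|d_i''|$. The same holds for $F_k$ in the sense of distributions, because a maximum of convex functions is convex. As $F_k''$ has total mass zero, Bernstein's inequality gives
$$\|F_k''\|\le2\sum_{i\le k}\|d_i''\|_1\le C\sum_{i\le k}4^i\|d_i\|_1.$$
The chain rule and the bound $\int(F_k')^2\le\|f\|_\infty\|F_k''\|$ also give $\|(1/F_k)''\|\le C\|F_k''\|$.

Set $F_{-1}=c$. Let $g_k=F_k-F_{k-1}$ when decomposing $f$, and $g_k=1/F_{k-1}-1/F_k$ when decomposing $-1/f$. In either case, $g_k\ge0$ and
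$$\sum_k\big(2^k\|g_k\|_1+2^{-k}\|g_k''\|\big)<\infty.$$
It therefore suffices to prove the following claim and apply it to $g_k$ with $h_0=2^{-k-3}$.

*Claim.* Let $g\ge0$ be continuous with $\|g''\|<\infty$, and let $h_0\le1/8$ be a power of two. Then $g$ is a nonnegative combination of bumps with dyadic scales whose coefficients sum to at most $\|g\|_1/h_0+Ch_0\|g''\|$.

*Step 2: Proof of the claim.* Regard $g$ and the measure $\nu=|g''|$ as periodic on $\mathbb R$. For $h=h_0,h_0/2,\dots$, put
$$c_h(x)=\big(g(x)-9h\,\nu[x-9h,x+9h]\big)_+,\qquad S_h=\sum_{x\in h\mathbb Z}c_h(x)\,B\Big(\frac{\cdot-x}h\Big).$$
The integer translates of $B$ sum to one, so $S_h\to g$ uniformly.

We show that $S_{h/2}-S_h$ has nonnegative coefficients on the grid $(h/2)\mathbb Z$. The refinement equation is
$$B(x)=2^{-5}\sum_{l=-3}^3\binom6{l+3}B(2x-l).$$
It expresses the coefficient of $S_h$ at $y\in(h/2)\mathbb Z$ as a convex combination of numbers $\frac12(c_h(y+\delta)+c_h(y-\delta))$ with $0\le\delta\le3h/2$. We must bound each of these by $c_{h/2}(y)$.

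Write $a=g(y)$, $\sigma=g'(y+)$ and $b=h\,\nu[y-9h/2,y+9h/2]$. Then $c_{h/2}(y)=(a-9b/2)_+$, and
$$|g(y+z)-a-\sigma z|\le|z|\,b/h,\qquad|z|\le9h/2.$$
Since $g(y\pm9h/2)\ge0$, it follows that $|\sigma|\delta\le a/3+3b/2$. With $a'=a-15b/2$, we also have $c_h(y\pm\delta)\le(a'\pm\sigma\delta)_+$. Hence
$$\frac{c_h(y+\delta)+c_h(y-\delta)}2\le\max\Big\{0,\ a',\ \frac{a'+|\sigma|\delta}2\Big\}\le\max\Big\{0,\ a',\ \frac23\Big(a-\frac{9b}2\Big)\Big\}\le c_{h/2}(y).$$

Thus $g=S_{h_0}+\sum_h(S_{h/2}-S_h)$ is a nonnegative combination of bumps. The error bound for the trapezoidal rule gives
$$\int S_h=h\sum_{x\in h\mathbb Z\cap[0,1)}c_h(x)\ge\int g-Ch^2\|g''\|.$$
So the coefficients of $S_{h/2}-S_h$ sum to at most $Ch\|g''\|$ per period. Those of $S_{h_0}$ sum to at most $\|g\|_1/h_0$. ∎

The square root of a bump has infinitely many nonzero Fourier coefficients, so the associated quadratic form is not local. The next lemma splits it into nonnegative local terms, which are no longer quadratic. The class $\mathcal G$ is the one from Section 5.

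**Lemma A.5 (Localization of a square).** *Let $N$ be a power of two, let $b>0$, and let $v$ be a real sequence with $\sum_t(1+|t|/N)^4v_t^2\le b^2$. There are numbers $\beta_t\ge0$ and countably many continuous functions $\Phi_\alpha\ge0$, each depending only on the coordinates in a finite interval $I_\alpha$, such that*
$$\langle v,x\rangle^2=\sum_\alpha\Phi_\alpha(x)-\sum_t\beta_t|x_t|$$
*for finitely supported $x$, and*
$$\sum_\alpha|I_\alpha|\sup_{Y\in\mathcal G}E\Phi_\alpha(Y)+\sum_t\beta_t\le CNb^2.$$
*The constant depends only on $\|f\|_\infty$.*

*Proof.* Let $I_i=[-2^iN,2^iN)$ and $s_i=\sum_{t\in I_i}v_tx_t$. For $i\ge1$, write $s_i-s_{i-1}=\langle v^i,x\rangle$. Then $|v^i|\le4^{1-i}b$.

Huber's function $H_w(s)=s^2-(|s|-w)_+^2$ is nonnegative, $2w$-Lipschitz in $s$, and nondecreasing in $w$. Put $w_i=2^{i/2}b$ and
$$F_i=H_{w_i}(s_i)+2\sum_{l=1}^iw_l|\langle v^l,x\rangle|.$$
The function $F_i$ depends only on $x_{I_i}$. We have $0\le F_0\le s_0^2$ and
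$$0\le F_i-F_{i-1}\le4w_i|\langle v^i,x\rangle|+(|s_{i-1}|-w_{i-1})_+^2.$$
Bound the last term by $s_{i-1}^6/w_{i-1}^4$. Uniformly over $\mathcal G$, this gives $E(F_i-F_{i-1})\le C2^{-3i/2}b^2$. We include $F_0$ and all increments $F_i-F_{i-1}$ among the $\Phi_\alpha$. Their contribution to the asserted bound is at most $CNb^2$. For finitely supported $x$,
$$\langle v,x\rangle^2=F_0+\sum_{i\ge1}(F_i-F_{i-1})-2\sum_{i\ge1}w_i|\langle v^i,x\rangle|.$$

It remains to treat the negative terms. Bisect $I_i$ repeatedly down to single sites. For a resulting interval $J$, put $a_J=\sum_{t\in J}v^i_tx_t$, and denote its halves by $J'$ and $J''$. Telescoping yields
$$-|\langle v^i,x\rangle|=\sum_{|J|\ge2}\big(|a_{J'}|+|a_{J''}|-|a_J|\big)-\sum_t|v^i_t||x_t|.$$
Each bracket is nonnegative and depends only on $x_J$. By the Cauchy–Schwarz inequality,
$$\sum_{|J|=2^l}|J|\sup_{\mathcal G}E\big(|a_{J'}|+|a_{J''}|\big)\le C\,2^{l/2}|I_i|^{1/2}|v^i|.$$
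The sum over $l$ is at most $C|I_i||v^i|$, and so is $\sum_t|v_t^i|$. After multiplication by $2w_i$, the brackets supply the remaining $\Phi_\alpha$ and the last sums supply the $\beta_t$. Their total contribution is at most $C\sum_i2^{-i/2}Nb^2$. ∎

The last lemma says that the heaviest product measure below a Gaussian law can be taken Gaussian. It belongs to the family of Gaussian extremality results around the forward-reverse Brascamp–Lieb inequality of Liu, Courtade, Cuff and Verdú (2018). We give a direct proof.

**Lemma A.6 (Product minorants).** *Let $\Sigma$ be a nonsingular covariance matrix on $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_q}$. Suppose that $\mathcal N(0,\Sigma)\ge c\,\nu_1\otimes\dots\otimes\nu_q$ for probability measures $\nu_l$ and some $c>0$. Then there is $R\succeq0$ such that $\Sigma-R$ is block diagonal and*
$$\operatorname{tr}R\le2|\Sigma|\log(1/c).$$

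*Proof.* Put $n=\sum_ln_l$. Let $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_q)$ maximize $\log\det\Lambda$ among positive definite block diagonal matrices with $\Lambda\preceq\Sigma$. This concave problem is strictly feasible. It therefore has a Lagrange multiplier $M\succeq0$ with diagonal blocks $\Lambda_l^{-1}$ and $\operatorname{tr}M(\Sigma-\Lambda)=0$. In particular, $\operatorname{tr}M\Sigma=n$.

Each $\nu_l$ has a density $g_l$ bounded by a multiple of a Gaussian density. The function
$$\psi_l(y)=\operatorname*{ess\,sup}_w\big(\log g_l(w)+\langle w,y\rangle\big)$$
is thus finite and convex, hence continuous. The domination hypothesis and the inequality $\langle w,y\rangle\le\frac12\langle w,\Sigma^{-1}w\rangle+\frac12\langle y,\Sigma y\rangle$ give, for all $y$,
$$\log c+\sum_l\psi_l(y_l)\le-\tfrac12\log\det(2\pi\Sigma)+\tfrac12\langle y,\Sigma y\rangle. \tag{A.1}$$

Let $Y\sim\mathcal N(0,M)$, so that each $\Lambda_l^{1/2}Y_l$ is standard normal. Talagrand's (1996) inequality bounds the squared quadratic Wasserstein distance to the standard normal law by twice the relative entropy. Apply it to $\Lambda_l^{-1/2}W_l$ with $W_l\sim\nu_l$, and expand the square. This yields a coupling of $W_l$ and $Y_l$ for which
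$$E\psi_l(Y_l)\ge E\log g_l(W_l)+E\langle W_l,Y_l\rangle\ge\frac{n_l}2-\frac12\log\det(2\pi\Lambda_l).$$
The first inequality uses the continuity of $\psi_l$: for almost every $w$, the bound $\psi_l(y)\ge\log g_l(w)+\langle w,y\rangle$ holds for all $y$ simultaneously.

Take expectations in (A.1) at $y=Y$. Since $\operatorname{tr}M\Sigma=n$, we obtain $\det\Lambda\ge c^2\det\Sigma$. The eigenvalues $\theta_j\in(0,1]$ of $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ therefore satisfy
$$\sum_j(1-\theta_j)\le-\sum_j\log\theta_j\le2\log(1/c).$$
The matrix $R=\Sigma-\Lambda$ has the required properties. ∎
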